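# Wasserstein Repulsion Identifies Bivariate Gaussian Mixtures with Full Covariances and Arbitrarily Many Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density of an infinite Gaussian mixture does not in general determine its components. We prove that in the plane it does once the components are required to be a fixed Wasserstein distance apart, provided their covariance eigenvalues lie in a fixed compact subinterval of $(0,\infty)$. The separation may be arbitrarily small, the covariances may be oriented arbitrarily, and the weights need no lower bound. The mixing measure is then a Lipschitz function of the density, with a constant that does not depend on the number of components. Consequently, under sufficiently strong Wasserstein repulsion, the posterior recovers a separated sub-Gaussian mixing measure, finite or infinite, at the parametric rate up to a logarithmic factor. The results extend to higher dimensions when the means stay within a bounded distance of a fixed plane.

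**Keywords:** Repulsive Mixture Model, Identifiability, Mixing Measure, Posterior Contraction Rate

## 1 Introduction

Repulsive priors are meant to make the components of a mixture interpretable (Petralia et al., 2012; Xie and Xu, 2020). Huang and Ng (2025) let the repulsion act on the Wasserstein distance between Gaussian components, so that two components may share a mean and differ only in shape or orientation. For their Wasserstein repulsive Gaussian mixture (WRGM) they obtained a contraction rate for the density, without assuming simultaneously diagonalizable covariances. They left contraction of the mixing measure as an open problem.

In their nonparametric setting this problem starts with identifiability. For example, $N(0,2I)$ is both a single component and a location mixture of the laws $N(m,I)$ (see Teicher, 1960). If Wasserstein separation excludes all such ambiguities, then repulsion gives the components a meaning that they otherwise lack.

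Existing results do not settle this question. The inverse bounds of Ho and Nguyen (2016), and the sharp separation-dependent bounds of Nguyen, Le, Rinaldo and Ho (2026), concern a fixed number of components. The sample size in Moitra and Valiant (2010) is at least exponential in that number. Regev and Vijayaraghavan (2017) obtain polynomial dependence for spherical components with sufficiently distant means. For infinite mixtures, Bariletto et al. (2026) assume a shared covariance. Nguyen and Nguyen (2026) study identifiability of univariate mixtures on compact parameter sets, whereas an infinite separated support is unbounded.

We answer the question for bivariate mixtures with bounded covariance eigenvalues, which is the setting of every numerical example of Huang and Ng. Theorem 1 shows that separated mixing measures depend on their densities in a Lipschitz manner, uniformly in the number of components. Theorem 2 deduces nearly parametric contraction of the mixing measure under hard-core or rapidly vanishing repulsion. Both results also hold in higher dimensions for means near a fixed plane. We do not settle the case of unrestricted means in dimension three or more.

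Reducing to a line and deconvolving by the smallest variance are ideas of Kalai, Moitra and Valiant (2010). Here the smallest variance need not be attained, and infinitely many components contribute to every line. At accuracy $e^{-L}$, the number that matter is of order $L$. We choose a line on which only $o(L)$ of them must be eliminated individually. We then eliminate them at total cost $e^{o(L)}$, using an interpolation inequality proved with random matrices.

Section 2 fixes notation, Section 3 states the model and results, and Section 4 discusses open questions. The proofs are in the appendices.

## 2 Background and Notations

### 2.1 Background on Separated Mixing Measures

Fix $p\ge2$ and $0<\underline\sigma<\overline\sigma<\infty$. Let $\mathcal S$ be the set of all symmetric $p\times p$ matrices with eigenvalues in $[\underline\sigma^2,\overline\sigma^2]$. The means range over
$$\mathcal M=\mathbb R^2\quad(p=2),\qquad \mathcal M=\mathbb R^2\times[-B,B]^{p-2}\quad(p>2),$$
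where $B>0$ is fixed. We index a component by $\theta=(m,\Omega)$ with $\Omega=\Sigma^{-1}$, and write $\phi_\theta$ for its density. The parameter set $\Theta$ is convex and has dimension $d=p(p+3)/2$. By the eigenvalue bounds, the 2-Wasserstein distance $W_2(\theta,\theta')$ between two components is comparable to the Euclidean distance $|\theta-\theta'|$.

For a probability measure $F$ on $\Theta$, let $f_F=\int\phi_\theta\,dF(\theta)$. We call $F$ *$\delta$-separated* if distinct points of its support are at $W_2$ distance at least $\delta$. Such a measure may have infinitely many atoms. We compare mixing measures by
$$\mathcal T(F,F')=\inf_\pi\int\min\{1,W_2(\theta,\theta')\}\,d\pi(\theta,\theta'),$$
where $\pi$ ranges over the couplings of $F$ and $F'$.

### 2.2 Notations

We write $\varphi_{\mu,v}$ for the univariate normal density with mean $\mu$ and variance $v$, and $Z$ for a standard normal variable. The *heat extension* of a univariate polynomial $Q$ is
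$$u_Q(m,v)=\mathbb E\,Q(m+\sqrt v Z).$$
It is a polynomial and satisfies $\partial_vu_Q=\frac12\partial_m^2u_Q$.

A GUE matrix is a standard Gaussian element of the space of Hermitian matrices with the Frobenius norm $\|\cdot\|_F$. The operator norm is $\|\cdot\|$. The positive constants $c,C$ may change between occurrences. Unless stated otherwise they depend only on $p,B,\underline\sigma,\overline\sigma$.

## 3 Methodology

### 3.1 Model Specification

We use the WRGM prior $\Pi$ with the minimum-type repulsion function. Draw $K\sim p_K$, and let $F=\sum_{k\le K}w_k\delta_{\theta_k}$ have symmetric Dirichlet$(\beta)$ weights. Independently of the weights, the means and covariances have joint density
$$\frac{h_K}{Z_K}\prod_{k=1}^Kp_m(m_k)p_\Sigma(\Sigma_k),\qquad h_K=\min_{k<l}g\big(W_2^2(\theta_k,\theta_l)\big).$$
Here $g:[0,\infty)\to[0,1]$ is nondecreasing, $h_1=1$, and $Z_K$ is the normalizing constant.

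### 3.2 Identifiability and an Inverse Bound

**Theorem 1.** *Let $\delta\in(0,1]$, and let $F,F'$ be $\delta$-separated probability measures on $\Theta$. Then*
$$\mathcal T(F,F')\le A(\delta)\,\|f_F-f_{F'}\|_1,\qquad A(\delta)=\exp\exp(C\delta^{-6d}).$$
*In particular, two separated mixing measures on $\Theta$ with the same density are equal.*

**Remark 1.** The reverse bound $\|f_F-f_{F'}\|_1\le C\,\mathcal T(F,F')$ is immediate, so the two distances are equivalent on $\delta$-separated measures. In fixed dimension, a $K$-component Gaussian mixture density can be estimated to $L_1$ accuracy $\eta$ from $\widetilde O(K/\eta^2)$ observations (Ashtiani et al., 2020). For fixed $\delta$, choosing a nearly closest $\delta$-separated mixture therefore estimates a $\delta$-separated mixing measure on $\Theta$ with a sample of the same order.

**Remark 2.** After a Fourier transform in one coordinate, a tilted bivariate Gaussian becomes a modulated Gaussian in the other. Theorem 1 cannot be reduced to linear independence of such functions. Indeed, for $\omega=e^{i\pi/8}$, Jacobi's identity reads
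$$\sum_{k\in\mathbb Z}e^{-\pi\omega^2k^2+2\pi i\omega kx}=\omega^{-1}\sum_{k\in\mathbb Z}e^{-\pi(x-k/\omega)^2}.$$
Multiplying by $e^{-\pi x^2}$ gives a summable linear relation among modulated Gaussians whose pairs of centres and variances are separated. We therefore restrict densities to real lines.

The main tool is the following interpolation result. Its essential feature is that the bound contains no factor of the form $N^{CN}$.

**Proposition 1.** *There are absolute constants $\varepsilon_0,C>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $N=N_1+N_2$, with $\varepsilon^{-1}\le\log N\le\varepsilon^{-2}$, and let $\sqrt N\le R\le N$. Consider a list of $N_1$ copies of $(0,1)$ and $N_2$ further points $(m_k,v_k)\in(-R,R)\times(0,1)$, with repetitions allowed. Suppose that*

*(a) $|m_k|+|v_k-\frac12|>N^{-20}$ for every further point;*

*(b) $|m_k|>\varepsilon^{10}\sqrt N$ for all but at most $\varepsilon^2N$ further points.*

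*Then there is a real polynomial $Q$ of degree at most $2N+1$ such that $u_Q(0,\frac12)=1$, the function $u_Q(\cdot,v)$ vanishes to order at least $2j$ at $m$ whenever $(m,v)$ is listed $j$ times, and*
$$|Q(z)|\le\varepsilon^{-CN_2}\,(CR^2/N)^{2N}\,(1+|z|/R)^{2N+1},\qquad z\in\mathbb C.$$

### 3.3 Posterior Contraction Rate

#### 3.3.1 Assumptions

The observations $y_1,\dots,y_n$ are independent with density $f_0=f_{F_0}$. We assume the following.

- **A0.** $F_0$ is a $\delta_0$-separated measure on $\Theta$, with $\delta_0\in(0,1]$, and $F_0(|m|\ge t)\le B_1e^{-b_1t^2}$.
- **A1.** $g(x)>0$ for some $x<\delta_0^2$.
- **B1.** $\beta\in(0,1]$.
- **B2.** $p_m(m)\ge B_2e^{-b_2|m|^\alpha}$ on $\mathcal M$ for some $\alpha\ge2$, and $p_\Sigma$ is bounded away from zero on $\mathcal S$.
- **B3.** $p_K(K)\ge e^{-b_3K\log(K+1)}$ for all $K\ge1$, and $\sum_{K'>K}p_K(K')\le e^{-K}$ for large $K$.

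The constants $B_i,b_i$ are positive. The normal, truncated inverse-Wishart and truncated Poisson priors used by Huang and Ng satisfy B2 and B3.

#### 3.3.2 Contraction of the Mixing Measure

**Theorem 2.** *Assume A0, A1 and B1–B3. Let $\delta_n\in(0,\delta_0]$ satisfy $g(\delta_n^2)\le\exp\{-(\log n)^s\}$ for large $n$, where $s>(1+\alpha)(1+\alpha/2)$. Put*
$$\epsilon_n=n^{-1/2}(\log n)^{(p+1)/2+\alpha/4}.$$
*Then, for a sufficiently large constant $M$,*
$$\Pi\big(\mathcal T(F,F_0)>M A(\delta_n)\epsilon_n\mid y_1,\dots,y_n\big)\to0\quad\text{in probability}.$$

**Remark 3.** For the hard-core function $g(x)=\mathbf 1\{x>\delta^2\}$ with $0<\delta<\delta_0$, take $\delta_n=\delta$. The rate is then $\epsilon_n$.

The separation need not be known. For $g(x)=\exp\{-\exp\exp(x^{-4d})\}$, define $\delta_n$ by $A(\delta_n)=\log n$. This single prior attains the rate $\epsilon_n\log n$ at every truth satisfying A0. Both functions vanish faster at zero than the function $x/(g_0+x)$ of Huang and Ng, for which Theorem 2 gives no useful rate.

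## 4 Discussion

For bivariate Gaussians with bounded covariance eigenvalues, any fixed Wasserstein separation makes the components as easy to estimate as the density, up to a constant factor. This holds however many components there are.

Three questions remain. The first is whether Theorem 1 holds for unrestricted means when $p\ge3$. A line then meets of order $L^{p/2}$ components at accuracy $e^{-L}$, which is too many for our argument. The second is the true order of $A(\delta)$, since we do not claim that the doubly exponential bound is sharp. The third is whether polynomially vanishing repulsion suffices when the truth has infinitely many components.

## Appendix A Proofs of Theoretical Results

The proof of Proposition 1 uses two lemmas from Appendix B.

### A.1 Proof of Proposition 1

In this proof all constants are absolute.

It suffices to treat lists in which the $v_k$ are distinct and differ from $v_0:=\frac12$, with the $N_1$ special points lying in $[-1,1]\times[0.9,1]$. To recover the general case, separate repeated points horizontally and then perturb the $v_k$. The bound on $Q$ is uniform, so we can undo the two perturbations in reverse order along subsequences. Rolle's theorem gives the multiplicities.

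Let $\mathbf M(v)$, $\Xi$, $\mathbb P^*$, $Q_1,Q_2$ and $W$ be as in Lemma 1. Let $X$ be the standard Gaussian vector of normalized Brownian increments on the grid consisting of $0,v_0,v_1,\dots,v_N$, $v_0+\frac14$ and $v_0+\varepsilon^{22}$. Then $\Xi$ is a polynomial in $X$ of degree at most $N^2$.

**Step 1: reduction to a Wronskian bound.** The arithmetic–geometric mean inequality gives
$$|\det(z-\mathbf M(0))|\le\big(|z|+\|\mathbf M(0)\|_F/\sqrt{2N}\big)^{2N}.$$
By Lemma 2(i), $\|\mathbf M(0)\|_F/\sqrt{2N}$ has $L^{2N+1}(\mathbb P^*)$ norm at most $R+C\sqrt N$. Hence
$$|Q_i(z)|\le\{C(R+|z|)\}^{2N+1},\qquad |\partial_mu_{Q_i}(0,v_0)|\le(CR)^{2N+1}.$$
Take
$$Q=\frac{\partial_mu_{Q_2}(0,v_0)\,Q_1-\partial_mu_{Q_1}(0,v_0)\,Q_2}{W(0,v_0)}.$$
It remains to prove
$$W(0,v_0)\ge N^{2N}C^{-N}\varepsilon^{CN_2}.\tag{1}$$

Put $m_0=0$ and $A_k=(\mathbf M(v_k)-m_k)^{-1}$. Adding the point $(0,v_0)$ to the list borders the matrices by two rows and columns. The new entries form a $2\times2$ Hermitian Brownian motion $B_0$ and complex Brownian motions $B_{ja}$, for $j\le2N$ and $a=1,2$. All are independent of $X$.

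For $v_k<v_0$, put $t_k=v_0-v_k$ and $t_{jk}=\min(v_0,v_{(j)})-v_k$, and let $Y_k=(B_{ja}(t_{jk}))_{j,a}$, where $j$ runs over the indices of $\mathbf M(v_k)$. Lemma 1 and the Schur determinant formula give
$$W(0,v_0)=\mathbb E^*\big[\det\mathbf M(v_0)^2\,J(X)\big],\qquad J(X)=\mathbb E\Big[\prod_{v_k<v_0}S_k^2\,\Big|\,X\Big],\tag{2}$$
where
$$S_k=\det\big(B_0(t_k)-m_k-Y_k^*A_kY_k\big).$$
Let $N_+$ and $N_-$ be the numbers of points with $v_k>v_0$ and $v_k<v_0$. We bound the two factors in (2) on an event of probability at least $\frac12$.

**Step 2: a good event.** Let $T_k=\operatorname{diag}(\sqrt{v_{(i)}-v_k})$ on the indices of $\mathbf M(v_k)$. Write
$$\mathbf M(v_0)=\begin{pmatrix}K_1&Y\\Y^*&K_2\end{pmatrix},\qquad S=K_2-Y^*K_1^{-1}Y,$$
where $K_1$ corresponds to the indices with $v_{(i)}-v_0<\varepsilon^{22}$. Let $K_3$ be the principal submatrix belonging to the $N_1$ special points. For a Hermitian matrix $K$, let $\nu(K,\rho)$ count its eigenvalues of modulus less than $\rho\sqrt N$.

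With $\mathbb P^*$-probability at least $\frac12$, the following hold.

- **(E1)** $\|T_k^{1/2}A_kT_k^{1/2}\|\le N^4$ for $k=0,\dots,N$.
- **(E2)** The Brownian parts of the entries of $\mathbf M(v_0)$, each divided by its standard deviation, form a matrix of Frobenius norm at most $CN$.
- **(E3)** For all $\rho>0$, $\nu(K_3,\rho)\le1+CN\rho^{2/3}$ and $\nu(S,\rho)\le1+CN(\rho\varepsilon^{-11})^{2/3}$.

For (E1), adding $\tau$ to each normalized diagonal Brownian entry adds $\tau I$ to $T_k^{-1/2}(\mathbf M(v_k)-m_k)T_k^{-1/2}$. Lemma 2(ii) then bounds the failure probability by $CN^{-3/2}$ for each $k$. Property (E2) follows from Lemma 2(i) and Markov's inequality.

For (E3), the last increments before $v_0$ write $K_3$ and $S$ in the form required by Lemma 2(iii), with $s=\frac12$ and $s=\varepsilon^{11}$ respectively. If $k$ eigenvalues lie in an interval of length $2r$, the inverse squares of their consecutive gaps sum to at least $(k-1)^3/(4r^2)$. Markov's inequality now gives (E3).

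**Step 3: the determinant.** By interlacing and (E3),
$$\nu(\mathbf M(v_0),\rho)\le2N_2+1+CN\rho^{2/3}.\tag{3}$$

By (E2), both $Y$ and the Brownian part of $K_1$ have Frobenius norm at most $C\varepsilon^{11}N$. Each therefore has at most $C\varepsilon^2N$ singular values above $\varepsilon^{10}\sqrt N/2$. Using (b) and (E3), we see that apart from $C\varepsilon^2N$ exceptions the singular values of $K_1^{-1}$, $K_1^{-1}Y$ and $S^{-1}$ are at most $2\varepsilon^{-10}N^{-1/2}$, $1$ and $\varepsilon^{-14}N^{-1/2}$, respectively. Now
$$A_0=\begin{pmatrix}K_1^{-1}&0\\0&0\end{pmatrix}+US^{-1}U^*,\qquad U=\begin{pmatrix}-K_1^{-1}Y\\I\end{pmatrix}.$$
The singular value inequalities for sums and products give
$$\nu(\mathbf M(v_0),\varepsilon^{15})\le C\varepsilon^2N.\tag{4}$$

To bound the smallest singular value, write $\mathbf M(v_0)=D+V$ with $V=T_0^{1/2}ET_0^{1/2}$. Here $D$ is diagonal, and $D_{ii}$ has the sign of $m_{(i)}$ and modulus $|m_{(i)}|+(T_0)_{ii}$. By (a), $\|D^{-1}\|\le N^{20}$, and by (E2), $\|E\|\le CN$. The identity
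$$A_0=D^{-1}-D^{-1}VD^{-1}+D^{-1}VA_0VD^{-1}$$
and (E1) give $\|A_0\|\le N^C$.

Combine this with (3), (4) and $\varepsilon^2\log N\le1$ to obtain
$$\int_0^1\nu(\mathbf M(v_0),\rho)\,\frac{d\rho}{\rho}\le CN+CN_2\log(1/\varepsilon).$$
The integral equals the sum of $\log_+(\sqrt N/|\lambda|)$ over the eigenvalues $\lambda$. Therefore
$$\det\mathbf M(v_0)^2\ge N^{2N_+}C^{-N}\varepsilon^{CN_2}.\tag{5}$$

**Step 4: the factor $J$.** Fix $X$ in the good event. The mean of $Y_k^*A_kY_k$ might cancel $m_k$ in $S_k$. We prevent this by slightly inflating the variance of $Y_k$.

Let $t_*=N^{-300}$, $\gamma\in[0,\varepsilon]$ and $\kappa=\gamma/(2+2\gamma)$. Under a new law $\mathbb P_\gamma$, give each $B_{ja}(t)$ the drift $\kappa B_{ja}(t)/t$ for $t\in[t_*,1]$. Its variance is $V_\gamma(t)=t$ for $t\le t_*$, and
$$V_\gamma(t)=(1+\gamma)t-\gamma t_*(t/t_*)^{2\kappa},\qquad t\ge t_*.$$
In particular,
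$$V_\gamma(t)\le2t,\qquad |V_\gamma(t)-(1+\gamma)t|\le t^{1/2}t_*^{1/4}.\tag{6}$$
By Girsanov's theorem, the relative entropy of $\mathbb P_\gamma$ is at most $CN\gamma^2\log(1/t_*)\le CN$.

A polynomial $P$ of degree at most four in Gaussian variables satisfies $\mathbb P(|P|\le x\|P\|_2)\le Cx^{1/4}$, whatever the number of variables (Carbery and Wright, 2001). Hence $\mathbb E\log|P|\ge\log\|P\|_2-C$. Changing measure and applying Jensen's inequality yields
$$\log J(X)\ge2\sum_{v_k<v_0}\log\|S_k\|_{L^2(\mathbb P_\gamma)}-CN.\tag{7}$$

The two columns of $Y_k$ are independent, so
$$\mathbb E_\gamma S_k=\Big(m_k+\sum_jV_\gamma(t_{jk})(A_k)_{jj}\Big)^2-t_k-\sum_{i,j}V_\gamma(t_{ik})V_\gamma(t_{jk})|(A_k)_{ij}|^2.\tag{8}$$
By (E1), $|(A_k)_{ij}|\le N^4(t_{ik}t_{jk})^{-1/4}$.

We first check that $\|S_k\|_2\ge N^{-60}$ for every $k$ and $\gamma$. Pairing $S_k$ with the product of the diagonal entries of $B_0(t_k)$ shows that $\|S_k\|_2\ge t_k$. If $t_k<N^{-60}$, then $|m_k|\ge N^{-20}/2$ by (a), while the two sums in (8) are $O(N^{-25})$ and $O(N^{-50})$. In that case $|\mathbb E_\gamma S_k|\ge N^{-40}/8$.

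Let $P_k(\gamma)$ be the right side of (8) with $V_\gamma(t)$ replaced by $(1+\gamma)t$. By (6), this replacement changes (8) by at most $CN^{10}t_*^{1/4}\le N^{-60}$. Thus
$$\|S_k\|_2\ge\max\{N^{-60},|P_k(\gamma)|/2\}.$$
The polynomial $P_k$ has degree at most two, and $P_k(-1)=m_k^2-t_k$. If $k$ is not exceptional in (b), this value is at least $\varepsilon^{20}N/2$. Each complex root $z$ of $P_k$ satisfies $|\gamma-z|/|1+z|\ge\min(1,|\gamma-z|)/3$. For such $k$ it follows that
$$\frac1\varepsilon\int_0^\varepsilon\log|P_k(\gamma)|\,d\gamma\ge\log N-C\log(1/\varepsilon).$$
Average (7) over $\gamma$. The exceptional indices cost at most $C\varepsilon^2N\log N\le CN$, so
$$J(X)\ge N^{2N_-}C^{-N}\varepsilon^{CN_2}.$$
Together with (2) and (5), this proves (1). $\square$

### A.2 Proof of Theorem 1

Let $\varepsilon=c_0\delta^{5d}$, where $c_0$ is a sufficiently small constant, so that $\delta^{-d}\le\varepsilon^{-1/5}$. Put
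$$H=\varepsilon^{-1/2},\qquad I=\lceil(1+\underline\sigma^{-2})/\varepsilon\rceil,\qquad L_0=\varepsilon^{-3I},\qquad r=L_0^{-2}.$$
For $L\ge L_0$, the symbol $o(L)$ denotes a quantity whose ratio to $L$ tends to zero with $\varepsilon$, uniformly in everything else. In particular, fixed powers of $L$ and $1/\varepsilon$ are $e^{o(L)}$.

**Step 1: blocks and localization.** Pair an atom of $F$ with an atom of $F'$ when their Euclidean distance is at most $r$. Each atom has at most one partner. Then $q=f_F-f_{F'}$ is a sum of *blocks*
$$q_l=w_l\phi_{\theta_l}+w_l'\phi_{\theta_l'},\qquad |w_l|\ge|w_l'|,$$
with signed weights. For an unpaired atom we set $w'_l=0$ and $\theta_l'=\theta_l$. Atoms in different blocks are more than $r$ apart, and any unit ball contains at most $C\delta^{-d}$ of the means $m_l$.

Define the size of a block by $a_l=|w_l+w_l'|+|w_l'||\theta_l-\theta_l'|$. Coupling the paired atoms gives $\mathcal T(F,F')\le C\sum_la_l$. For a smooth function $U$,
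$$|w_lU(\theta_l)+w_l'U(\theta_l')|\le a_l\sup_{[\theta_l,\theta_l']}(|U|+|\nabla U|).\tag{9}$$

We shall prove that, for every $y\in\mathbb Z^2\times\{0\}$,
$$\max_l\frac{a_l}{(1+|m_l-y|)^3}\le e^{L_0^2}\int\frac{|q(x)|}{(1+|x-y|)^3}\,dx.\tag{10}$$
Summing over $y$ gives $\sum_l a_l\le C\delta^{-d}e^{L_0^2}\|q\|_1$. This proves the theorem, since $L_0^2\le\exp(C\delta^{-6d})$.

Suppose that (10) fails. Write $b_l=a_l(1+|m_l-y|)^{-3}$, and rescale $q$ so that $\max_l b_l=1$.

**Step 2: selecting a block.** Let $\lambda_l$ be the largest eigenvalue of the upper left $2\times2$ submatrix $\Omega_l^{\circ}$ of $\Omega_l$. The function
$$\lambda^*(u)=\max\{\lambda_l:b_l\ge e^{-u}\}$$
is nondecreasing with values in $(0,\underline\sigma^{-2}]$. Among the numbers $L_0\varepsilon^{-3i}$, $0\le i\le I$, there are two consecutive ones between which it increases by at most $\varepsilon$. Call them $\varepsilon L$ and $L/\varepsilon^2$. Then $L_0\le L\le L/\varepsilon^2\le L_0^2$ and $L^{-2}\le r\le L^{-1}$.

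Choose $j$ with $b_j\ge e^{-\varepsilon L}$ and $\lambda_j=\lambda^*(\varepsilon L)$. Call block $l$ *negligible* if $\lambda_l>\lambda_j+\varepsilon$. After dividing $q$ by $(1+|m_j-y|)^3$, we have
$$a_j\ge e^{-\varepsilon L},\qquad a_l\le(1+|m_l-m_j|)^3,\qquad\int\frac{|q(x)|\,dx}{(1+|x-m_j|)^3}\le e^{-L/\varepsilon^2}.\tag{11}$$
For negligible blocks, the bound on $a_l$ holds with an additional factor $e^{-L/\varepsilon^2}$.

**Step 3: selecting a line.** Put $R=\sqrt L$, and let $e_0\in\mathbb R^2\times\{0\}$ be a unit eigenvector of $\Omega_j^\circ$ for $\lambda_j$. Draw $x_0$ uniformly from the unit ball about $m_j$. Independently, draw a unit vector $e\in\mathbb R^p$ uniformly from the spherical cap of radius $\varepsilon$ about $e_0$. Write $z(\theta)=\Omega(m-x_0)$. With positive probability, all of the following hold.

- **(L1)** $|q_j(x_0)|\ge ca_j$.
- **(L2)** $\int|q(x_0+te)|(1+|t|)^{-3}dt\le C\exp(-L/\varepsilon^2)$.
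- **(L3)** $|e\cdot(z(\theta)-z(\theta_j))|\ge L^{-6}$ for every atom $\theta$ of another block with $|m-m_j|\le2R$.
- **(L4)** At most $\varepsilon^5L$ atoms satisfy both $|m-m_j|\le2R$ and $|e\cdot z(\theta)|\le\varepsilon^7R$.

For (L1), $\log(\phi_{\theta_j'}/\phi_{\theta_j})$ is a quadratic polynomial in $x-m_j$. Its coefficients are $O(|\theta_j-\theta_j'|)$, and its nonconstant part has norm at least $c|\theta_j-\theta_j'|$. So on the unit ball, $q_j/\phi_{\theta_j}$ is within $O(ra_j)$ of a quadratic polynomial of norm at least $ca_j$. Hence (L1) has probability at least $0.9$ for small $c$. Property (L2) follows from (11) and Markov's inequality.

For (L3), $z(\theta)-z(\theta_j)$ is affine in $x_0-m_j$, with coefficient norm at least $cr$. Its length is therefore below $rL^{-2}$ with probability at most $CL^{-2}$. Moreover, $\mathbb P(|e\cdot w|\le t|w|)\le Ct/\varepsilon$ for every $w\ne0$. Take $t=L^{-2}$ and use a union bound over at most $C\delta^{-d}L$ atoms.

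The same estimate bounds the expected count in (L4) by
$$C\delta^{-d}+C\sum_{2\le|m-m_j|\le2R}\frac{\varepsilon^6R}{|m-m_j|}\le C\delta^{-d}\varepsilon^6L,$$
and Markov's inequality gives (L4).

Fix such a line. On it,
$$\phi_\theta(x_0+te)=\varpi(\theta)\varphi_{\mu,v}(t),\qquad v=\frac1{e\cdot\Omega e},\qquad\mu=v\,e\cdot z(\theta).$$
If $\varrho$ is the distance from $m$ to the line, then
$$\varpi+|\nabla\varpi|\le C\exp(-c\varrho^2),\qquad |m-x_0-te|\le C(\varrho+|\mu-t|).\tag{12}$$
The gradients of $\mu$ and $v$ in $\theta$ are at most $C(1+|m-x_0|)$.

**Step 4: deconvolution.** Write $(\mu_j,v_j)$ for the values at $\theta_j$. On the segment $[\theta_l,\theta_l']$ of a nonnegligible block, $e\cdot\Omega e\le\lambda_j+C\varepsilon$. Hence $v\ge v_j-C_1\varepsilon$ there, for some constant $C_1$. Put $\sigma^2=(C_1+1)\varepsilon$ and $v_*=v_j-\sigma^2>0$, so that $v-v_*\ge\varepsilon$ on these segments.

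Let $\bar q$ be the sum of the nonnegligible blocks, restricted to the line. Define $G$ and $G_0$ by subtracting $v_*$ and $v_*+\varepsilon/2$, respectively, from every variance in $\bar q$. By (9), (11), (12) and (L2),
$$|G_0(t)|\le\varepsilon^{-C}(1+|t|)^4,\qquad\int\frac{|\bar q(t)|}{(1+|t|)^6}\,dt\le\varepsilon^{-C}\exp(-L/\varepsilon^2).$$

Let $\chi$ be a fixed smooth cutoff, equal to one on $[-1,1]$ and supported in $[-2,2]$, and put $\omega^2=16L/\varepsilon$. Then $G=k_1*\bar q+k_2*G_0$, where
$$\hat k_1(\xi)=\chi(\xi/\omega)\exp(v_*\xi^2/2),\qquad \hat k_2(\xi)=(1-\chi(\xi/\omega))\exp(-\varepsilon\xi^2/4).$$
Estimating six derivatives of these multipliers gives
$$(1+|t|)^6|k_1(t)|\le\exp(CL/\varepsilon),\qquad(1+|t|)^6|k_2(t)|\le\exp(-2L).$$
Consequently,
$$|G(t)|\le\exp(-L)(1+|t|)^6.\tag{13}$$

**Step 5: test functions.** Set
$$\hat\mu=\frac{\mu-\mu_j}\sigma,\qquad\hat v=\frac{v-v_*}{\sigma^2},\qquad\vartheta(\theta)=\Big(\frac{\hat\mu}{1+\hat v},\frac{\hat v}{1+\hat v}\Big).$$
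Thus $\vartheta(\theta_j)=(0,\frac12)$. For a polynomial $P$, let $\psi_P(t)=P(s)\exp(-s^2/2)$ with $s=(t-\mu_j)/\sigma$. Completing the square gives
$$\int\psi_P\,\varphi_{\mu,v-v_*}=\kappa(\theta)\,u_P(\vartheta(\theta)),\qquad\kappa(\theta)=\frac{\exp\{-\hat\mu^2/(2+2\hat v)\}}{\sqrt{1+\hat v}}.\tag{14}$$

Classify each nonnegligible block $l\ne j$ by its atom $\theta_l$. It is *remote* if $|m_l-m_j|>R$ or $|\hat\mu|>R\sqrt{1+\hat v}$. Otherwise it is *narrow* if $\hat v\le H$, and *broad* if $\hat v>H$. When $|m_l-m_j|\le R$, both $\hat\mu$ and $\hat v$ vary by at most $\varepsilon^{-C}L^{-1/2}$ along the block's segment.

There are few narrow blocks. For such a block, $v\le v_j+C\varepsilon H$ and $\lambda_l\le\lambda_j+\varepsilon$, so
$$e_0\cdot(\lambda_l-\Omega_l^\circ)e_0\le C\varepsilon^{1/2}.$$
The matrix $\lambda_l-\Omega_l^\circ$ is positive semidefinite and bounded. Hence $|(\lambda_l-\Omega_l^\circ)e_0|\le C\varepsilon^{1/4}$, and
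$$e\cdot z(\theta_l)=\lambda_l\,e_0\cdot(m_l-m_j)+O(\varepsilon^{1/4}R).$$
Since $|\mu|\le C\varepsilon^{1/4}R$, the first two coordinates of $m_l$ lie in a fixed rectangle with sides $2R$ and $C\varepsilon^{1/4}R$. The number of narrow blocks is therefore at most
$$C\delta^{-d}\varepsilon^{1/4}L\le C\varepsilon^{1/20}L.$$

Apply Proposition 1 with radius $2R$ and $N_1=\lceil L/\log H\rceil$. As further points, take two copies of $\vartheta(\theta)$ for every atom of every narrow block. Then
$$N_2\le C\varepsilon^{1/20}L,\qquad N\asymp L/\log(1/\varepsilon),$$
and the conditions on $N$ and the radius hold. Condition (a) follows from (L3), because $e\cdot z=\mu/v$ is a Lipschitz function of $\vartheta$ near $(0,\frac12)$. For condition (b), note that $\sigma(1+\hat v)\le C$ on narrow blocks. Outside the exceptions in (L4), the first coordinate of $\vartheta$ therefore has modulus at least $c\varepsilon^7R$.

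Let $Q$ be the resulting polynomial. Define
$$\mathcal X_{m,v}P(x)=(x-m)P(x)-vP'(x).$$
By Gaussian integration by parts,
$$u_{\mathcal X_{m,v}P}(x,t)=(x-m)u_P(x,t)+(t-v)\partial_xu_P(x,t).\tag{15}$$
Write $\vartheta(\theta_j')=(m',v')$. We use the three polynomials
$$P=Q,\qquad P=\mathcal X_{m',v'}Q,\qquad P=\mathcal X_{m',v'}\mathcal X_{0,1/2}Q.$$
For each of them, $u_P$ vanishes at all further points, and $u_P(\cdot,1)$ has a zero of order at least $2N_1-2$ at the origin.

Since $N_2\log(1/\varepsilon)+N\log(CL/N)=o(L)$, Proposition 1 and Cauchy's estimate give
$$|P(z)|\le\exp\{o(L)\}(1+|z|/R)^{2N+3},\qquad z\in\mathbb C.\tag{16}$$
Because $N^2/R^2=o(L)$, the same bound holds for $u_P(z,t)$ and its first two $z$-derivatives when $0\le t\le1$. For the same reason, $|\psi_P|\le\exp\{o(L)-s^2/4\}$.

**Step 6: the other blocks.** By (13), $|\int\psi_PG|\le\exp\{-L+o(L)\}$. Narrow blocks contribute zero to this integral, by (14).

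For a remote block, use (9), (12) and the bound on $\psi_P$. Its contribution is at most
$$a_l(1+|m_l-m_j|)\sup\exp\Big\{o(L)-c\varrho^2-\frac{c\hat\mu^2}{1+\hat v}\Big\},$$
where the supremum is over its segment. Since $\sigma^2(1+\hat v)\le C$, the exponent is at most $o(L)-c\max(L,|m_l-m_j|^2)$. By (11), the remote blocks contribute at most $\exp(-cL)$ in total.

On the segment of a broad block, $\vartheta=(x,1-\tau)$ with $|x|\le2R/\sqrt H$ and $\tau\le2/H$. Let $U$ be $u_P$ or one of its first two spatial derivatives. Schwarz's lemma and (16) give
$$|U(z,1)|\le\exp\{o(L)\}\big\{(|z|/R)^{2N_1-4}+(|z|/R)^{2N+3}\big\}.$$
Polynomial solutions of the heat equation satisfy $U(x,1-\tau)=\mathbb E\,U(x+i\sqrt\tau Z,1)$. For $k\le L$, the $k$th moment of $|x+i\sqrt\tau Z|$ is at most $(CR/\sqrt H)^k$. Hence
$$|U(x,1-\tau)|\le\exp\{o(L)\}(C/H)^{N_1-2}\le\exp\{-L+o(L)\}.$$
By (9), (11) and (14), the broad blocks contribute at most $\exp\{-L+o(L)\}$ in total.

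**Step 7: the selected block.** Put $\zeta=w_j(\varpi\kappa)(\theta_j)$ and $\zeta'=w_j'(\varpi\kappa)(\theta_j')$, so that $|\zeta'|\le C|\zeta|$. We have shown that each of the three polynomials satisfies
$$|\zeta u_P(0,\tfrac12)+\zeta'u_P(m',v')|\le\exp(-cL).$$
By (15), the third and second choices bound
$$|\zeta(\tfrac12-v')|\qquad\text{and}\qquad\big|\zeta\{-m'+(\tfrac12-v')\partial_mu_Q(0,\tfrac12)\}\big|.$$
The first bounds $|\zeta+\zeta'+\zeta'\{u_Q(m',v')-1\}|$. The gradient of $u_Q$ near $(0,\frac12)$ is at most $\exp\{o(L)\}$. Using these three bounds in turn gives
$$|\zeta+\zeta'|+|\zeta'|\big(|m'|+|v'-\tfrac12|\big)\le\exp\{-cL+o(L)\}.$$

Finally, $q_j(x_0)=\zeta\Phi(0,\frac12)+\zeta'\Phi(m',v')$, where $\Phi=\varphi_{\mu,v}(0)/\kappa$ is regarded as a function of $\vartheta$. It is bounded, with bounded gradient, near $(0,\frac12)$. Therefore
$$|q_j(x_0)|\le\exp\{-cL+o(L)\}.$$
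By (L1) and (11), however, $|q_j(x_0)|\ge c\exp(-\varepsilon L)$. This is a contradiction when $c_0$ is small enough, and (10) follows. $\square$

### A.3 Proof of Theorem 2

Constants may now depend on the prior and on $F_0$. We use the prior-mass and testing argument of Ghosal, Ghosh and van der Vaart (2000). Put $\ell_n=(\log n)^{1+\alpha/2}$.

**Prior mass.** By A0, there are $K_n\le C\log n$ atoms of $F_0$ with $|m|\le C\sqrt{\log n}$, and they carry all but $n^{-2}$ of its mass. Let $E_n$ be the event that $K=K_n$, that each parameter is within $n^{-2}$ of the corresponding atom, and that the weights are within $n^{-2}$ in $\ell_1$ of the renormalized true weights.

On $E_n$, the function $h_K$ is bounded below by A1. Since $Z_K\le1$, conditions B1–B3 give
$$\Pi(E_n)\ge\exp\{-CK_n(\log n)^{\alpha/2}\}\ge e^{-C_2\ell_n}.$$
Also $\|f_F^{\otimes n}-f_0^{\otimes n}\|_1\le C/n$ on $E_n$. The average of the likelihood ratio over $E_n$ therefore tends to one in mean. So the posterior denominator exceeds $e^{-C_2\ell_n}/2$ with probability tending to one.

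**Separation.** Placing $m_k$ within distance $\frac12$ of $(2k,0,\dots,0)$ shows that $Z_K\ge\exp(-CK^{1+\alpha})$. If $F$ is not $\delta_n$-separated, then $h_K\le g(\delta_n^2)$. Splitting at $K=\lceil2C_2\ell_n\rceil$ gives
$$\Pi(F\text{ is not }\delta_n\text{-separated})\le e^{-2C_2\ell_n}+\exp\{C\ell_n^{1+\alpha}-(\log n)^s\}\le2e^{-2C_2\ell_n}.$$
The posterior probability of this event consequently tends to zero.

**Density contraction.** Let $k_n$ be the inverse Fourier transform of the indicator of a ball of radius $C\sqrt{\log n}$. For large $C$, the lower eigenvalue bound gives $\|k_n*f_F-f_F\|_2\le1/n$ for every $F$. Moreover, $\|k_n\|_2\le C(\log n)^{p/4}$.

Put $\hat f=n^{-1}\sum_ik_n(\cdot-y_i)$. Under any $f_F$, the bounded differences inequality gives
$$\mathbb P\big(\|\hat f-k_n*f_F\|_2>(1+t)\|k_n\|_2/\sqrt n\big)\le e^{-t^2/2}.$$
Let $\eta_n=M'(\log n)^{p/4}\sqrt{\ell_n/n}$, and reject $f_0$ when $\|\hat f-f_0\|_2>\eta_n/2$. For large $M'$, both error probabilities against $\{\|f_F-f_0\|_2>\eta_n\}$ are at most $e^{-2C_2\ell_n}$. This set therefore has vanishing posterior probability.

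Outside it, Cauchy–Schwarz on a ball of radius $C\sqrt{\log n}$ and the tail bound for $f_0$ give
$$\|f_F-f_0\|_1=2\int(f_0-f_F)_+\le C(\log n)^{p/4}\eta_n+2/n\le M\epsilon_n.$$
Theorem 1 with $\delta=\delta_n$ completes the proof. $\square$

## Appendix B Technical Lemmas

For equal variances, the representation below is the familiar description of multiple Hermite polynomials as average characteristic polynomials (Bleher and Kuijlaars, 2004). We handle unequal variances by adding rows to Dyson's matrix Brownian motion (Dyson, 1962) at different times.

Let $(m_k,v_k)$, $k\le N$, satisfy $v_1>\dots>v_N>0$. For $i\le2N$, write $(m_{(i)},v_{(i)})=(m_{\lceil i/2\rceil},v_{\lceil i/2\rceil})$. Let $(B_{ij})$ be a Hermitian Brownian motion with $\mathbb E|B_{ij}(t)|^2=t$. On the indices with $v_{(i)}>v$, define
$$\mathbf M(v)_{ij}=m_{(i)}\mathbf 1_{i=j}+B_{ij}\big(\min(v_{(i)},v_{(j)})-v\big).$$
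Put
$$\Xi=\prod_{k=1}^N\det(\mathbf M(v_k)-m_k),\qquad d\mathbb P^*=\frac{\Xi^2}{\mathbb E\Xi^2}\,d\mathbb P.$$
Empty determinants equal one. Each factor is a nonzero polynomial in Gaussian variables, so $\mathbb E\Xi^2>0$.

**Lemma 1.** *Let*
$$Q_1(x)=\mathbb E^*\det(x-\mathbf M(0)),\qquad Q_2(x)=\mathbb E^*\big[(x+\operatorname{tr}\mathbf M(0))\det(x-\mathbf M(0))\big],$$
*and let $W=u_{Q_1}\partial_mu_{Q_2}-u_{Q_2}\partial_mu_{Q_1}$. Then $u_{Q_i}$ and $\partial_mu_{Q_i}$ vanish at every $(m_k,v_k)$. If $\Xi_+$ is the product formed after adding a point $(m_0,v_0)$ with a new variance $v_0>0$, then*
$$W(m_0,v_0)=\mathbb E\Xi_+^2/\mathbb E\Xi^2.$$

*Proof.* Let $\Delta_k(x)=\prod_{i<j\le k}(x_j-x_i)$, and let $\mathcal L_k$ be the Laplacian in $x_1,\dots,x_k$. The radial part of the Laplacian on Hermitian matrices is $\Delta_k^{-1}\mathcal L_k\Delta_k$ (Harish-Chandra, 1957). Thus, for a symmetric polynomial $P$ and a GUE matrix $G$,
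$$e^{t\mathcal L_k/2}(\Delta_kP)(x)=\Delta_k(x)\,\mathbb E\,P\big(\operatorname{spec}(\operatorname{diag}x+\sqrt tG)\big).\tag{17}$$

Let $\mathcal E_k$ differentiate in $x_{2k}$ and then set $x_{2k-1}=x_{2k}=m_k$. Then
$$\mathcal E_k(\Delta_{2k}P)=\Delta_{2k-2}\prod_{i\le2k-2}(m_k-x_i)^2\;P(x_1,\dots,x_{2k-2},m_k,m_k).\tag{18}$$
Let $\mathcal D$ apply heat flow for time $v_k$ in the variables $x_{2k-1},x_{2k}$, for each $k$, and then apply all the $\mathcal E_k$. Regrouping the commuting heat operators gives
$$\mathcal D=\mathcal E_1e^{(v_1-v_2)\mathcal L_2/2}\,\mathcal E_2e^{(v_2-v_3)\mathcal L_4/2}\cdots\mathcal E_Ne^{v_N\mathcal L_{2N}/2}.$$
Alternating (17) and (18), and using the unitary invariance of the Brownian increments, yields
$$\mathcal D(\Delta_{2N}P)=\mathbb E\big[\Xi^2P(\operatorname{spec}\mathbf M(0))\big].\tag{19}$$

Taking $P=1$ shows that $\mathbb E\Xi^2$ is the determinant of the $2N$ functionals $Q\mapsto u_Q(m_k,v_k)$ and $Q\mapsto\partial_mu_Q(m_k,v_k)$ on the basis $1,x,\dots,x^{2N-1}$. This determinant is unchanged when the points are permuted.

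The polynomials $\Delta_{2N}\prod_i(x-x_i)$ and $\Delta_{2N}(x+\sum_ix_i)\prod_i(x-x_i)$ are the alternants in $x_1,\dots,x_{2N},x$ with exponents $0,\dots,2N-1$ and final exponent $2N$ or $2N+1$, respectively. By (19), $Q_1$ and $Q_2$ are therefore annihilated by all $2N$ functionals. They also differ from $x^{2N}$ and $x^{2N+1}$ by polynomials of degree less than $2N$.

In the determinant for $N+1$ points, replace the last two basis elements by $Q_1,Q_2$. The matrix becomes block triangular, which gives $\mathbb E\Xi_+^2=W(m_0,v_0)\,\mathbb E\Xi^2$. $\square$

The next lemma limits how much a polynomial weight can distort a Gaussian law. Its last part is a many-particle Hardy inequality, in the spirit of Hoffmann-Ostenhof et al. (2008).

**Lemma 2.** *Let $X$ be a standard Gaussian vector and $\Xi$ a nonzero real polynomial of degree at most $D$. Let $\mathbb P^*$ have density $\Xi^2/\mathbb E\Xi^2$ relative to the law of $X$.*

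*(i) If $\xi$ is a vector of $k$ orthonormal linear forms in $X$, then $\mathbb E^*|\xi|^{2j}\le(4D+4j+2k)^j$ for all integers $j\ge1$.*

*(ii) Let $K(X)$ be a $k\times k$ Hermitian matrix with $K(X+\tau h)=K(X)+\tau I$ for a fixed vector $h$ and all real $\tau$. Then*
$$\mathbb P^*(K\text{ has an eigenvalue in }[-\eta,\eta])\le4k\eta|h|\sqrt{D+1}.$$

*(iii) Let $K=sG+K'$ with $s>0$, where $G$ is a $k\times k$ GUE matrix built from $k^2$ orthonormal linear forms in $X$, and $K'$ is a Hermitian function of the orthogonal coordinates. Then the eigenvalues of $K$ satisfy*
$$\mathbb E^*\sum_{i\ne j}(\lambda_i-\lambda_j)^{-2}\le(4D+2k^2)/s^2.$$

*Proof.* Normalize $\mathbb E\Xi^2=1$, and let $\rho$ be $\Xi$ times the square root of the Gaussian density. For $k$ orthonormal coordinates $\xi$, integration by parts and the Hermite expansion of $\Xi$ give
$$\int|\nabla_\xi\rho|^2+\frac14\int|\xi|^2\rho^2=\mathbb E|\nabla_\xi\Xi|^2+\frac k2\le D+\frac k2.\tag{20}$$
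Applying this bound successively to the polynomials $\xi_{i_1}\cdots\xi_{i_l}\Xi$ and summing over the indices proves (i).

On each line $X+\tau h$, the event in (ii) occupies a set of $\tau$ of length at most $2k\eta$. The maximum of $\rho^2$ on that line is at most its total variation there. The probability is therefore at most $2k\eta\|\partial_h(\rho^2)\|_1$. By (20) in one coordinate, $\|\partial_h(\rho^2)\|_1\le2|h|\sqrt{D+1}$. This proves (ii).

For (iii), fix the orthogonal coordinates and write $K=U\operatorname{diag}(\lambda)U^*$. Lebesgue measure becomes a constant multiple of $\Delta_k(\lambda)^2\,d\lambda\,dU$. Since $\Delta_k$ is harmonic, for each $U$ we have
$$\int\rho^2|\nabla\Delta_k|^2\,d\lambda=-2\int\rho\,\Delta_k\,\nabla_\lambda\rho\cdot\nabla\Delta_k\,d\lambda.$$
By Cauchy–Schwarz, the left side is at most $4\int\Delta_k^2|\nabla_\lambda\rho|^2d\lambda$. Harmonicity also gives
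$$|\nabla\Delta_k|^2/\Delta_k^2=-\mathcal L_k\log|\Delta_k|=\sum_{i\ne j}(\lambda_i-\lambda_j)^{-2}.$$
Finally, $|\nabla_\lambda\rho|\le s^{-1}|\nabla_G\rho|$. Integrate over the remaining variables and apply (20) with $k^2$ coordinates. $\square$
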